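\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\para}[1]{\paragraph{#1.}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\wh}{\widehat}
\newcommand{\mc}{\mathcal}
\newcommand{\lmin}{\underline{\lambda}}

\title{How Many Second Answers Buy Zero Queue Length Regret?\\
Tight Bounds for Routing and Scheduling LLMs from User Retrials}
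\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that learns to route and schedule LLM queries from user retrials keeps a longer queue than an oracle that knows the users' preferences. Bae, Son and Lee bound this excess, the queue length regret, by $\widetilde O(t^{-1/4})$. They also suggest that a deployed system could show one answer in most rounds and two answers in a few. We determine how many two-answer rounds are needed to remove the excess over the one-answer oracle altogether, at every large time $t$. In the worst case over $d$-dimensional contexts, with a fixed number of LLMs, the number is $\Theta(\sqrt{dt}/\log t)$, with constants that do not depend on the traffic slackness. On a fixed instance with a single context, the threshold is $C^*\log\log t$. We find $C^*$ exactly, together with the full trade-off between second answers and queue length regret. Both thresholds are of smaller order than the cumulative regret that learning forces. The matching algorithms are anytime. They show a second answer when the queue is unusually long, and they never learn from it.
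\end{abstract}

\section{Introduction}

An LLM service under heavy demand must decide, in every round, which waiting query to answer and which model should answer it. A poor choice has a lasting cost, because a dissatisfied user asks again and the repeated query delays others. When the users' preferences are unknown, some poor choices cannot be avoided.

\citet{bae2026learning} model this problem as a contextual queueing bandit with multinomial logit feedback (CQB-MNL). A user is shown $K$ answers and either accepts one or retries. Their algorithm, ACQB, has cumulative regret $\widetilde O(\sqrt t)$, and its expected queue length exceeds that of an oracle by $\widetilde O(t^{-1/4})$. For $K=1$, later work improves the second bound to $\widetilde O(t^{-1/2})$ and shows that this exponent is optimal \citep{bae2026algorithm,bae2026anytime}.

These results keep $K$ fixed. When they set up their model, \citet{bae2026learning} remark that a real service might normally show one answer and show two now and then, in order to collect feedback. A second answer costs another generation and asks the user to make a comparison, so it should be rare. It also raises the chance that the user accepts something. This leads to a question in the spirit of \citet{bulow1996}: \emph{how many second answers are worth as much as knowing the users' preferences?} More precisely, we ask how few of them allow a learner's expected queue length to be at most that of the one-answer oracle at every large time.

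One second answer repairs less than one failed service. It is therefore natural to guess that the number needed is of the order of the cumulative regret, which is $\sqrt t$ in the worst case and $\log t$ on a fixed instance. We show that this guess is too large, and we find the correct order. The paper makes the following contributions.

\begin{itemize}
\item We prove that, in the worst case, any policy needs $\Omega(\sqrt{dt}/\log t)$ second answers. With $o(\sqrt{dt}/\log t)$ of them, the queue length regret stays of order $\eps^{-2}\sqrt{d/t}$, where $\eps$ is the traffic slackness (Theorem~\ref{thm:lb}).
\item We give an anytime algorithm for $N$ LLMs that shows $O(\sqrt{Ndt}/\log t)$ second answers and has negative queue length regret at every large $t$ (Theorem~\ref{thm:ub}). It does not know $\eps$, and the constant in this bound does not depend on $\eps$.
\item For a single context, we determine the exact trade-off. With $aC^*\log\log t$ second answers, the best asymptotic queue length regret is $(1-a)\Gamma/(\eps t)$, where $\Gamma$ is the Lai--Robbins constant and $C^*$ is explicit (Theorems~\ref{thm:ilb} and~\ref{thm:iub}).
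\item We show that the saving comes from timing. If second answers are triggered by an independent coin, as exploration is in ACQB, then $\Omega(\sqrt{dt})$ triggers are needed (Remark~\ref{rem:coin}). Our lower bounds let the learner use the feedback from two-answer rounds, while the algorithms that match them discard it.
\end{itemize}

\section{Problem formulation}\label{sec:model}

We use the model of \citet{bae2026learning} and let the assortment size vary between rounds. There are $N\ge2$ LLMs. A query with context $x$ has a feature vector $x_j\in\mathbb R^d$ for each LLM $j$. Let $Q(t)$ be the number of waiting queries at the start of round $t$, with $Q(1)=0$.

If $Q(t)\ge1$, the agent selects a waiting query $x_t$ and an assortment $S_t\subseteq[N]$ with $|S_t|\in\{1,2\}$. When $|S_t|=2$, we say that it shows a \emph{second answer}. A user with context $x$ who is shown $S$ accepts $j\in S$ with probability $\exp(x_j^\top\theta^*)/(1+\sum_{i\in S}\exp(x_i^\top\theta^*))$, where $\theta^*$ is unknown. Otherwise the user retries and the query stays. The agent observes the user's choice. The departure indicator $D(t)$ thus has mean $R(x_t,S_t)$, where
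\[
R(x,S):=\frac{\sum_{j\in S}\exp(x_j^\top\theta^*)}{1+\sum_{j\in S}\exp(x_j^\top\theta^*)}.
\]
If $Q(t)=0$, then $S_t=\emptyset$ and $D(t)=0$. After the service, a query arrives if $A(t)=1$, where $A(t)\sim\Bern(\lambda)$. Its context $x^{(t)}$ is drawn from an unknown distribution $\mc D$. These draws are independent of each other and of the past, and $Q(t+1)=Q(t)-D(t)+A(t)$.

Write $\mu_j(x):=R(x,\{j\})$ and $\mu(x):=\max_j\mu_j(x)$. The \emph{oracle} is the benchmark of \citet{bae2026learning} for $K=1$. It serves the waiting query with the largest $\mu(x)$, using that query's best LLM. Its queue length is $Q^*(t)$. Let $g_t:=\mu(x_t)-R(x_t,S_t)$, with $g_t=0$ when the queue is empty. We study three quantities:
\[
R_t:=\E[Q(t)-Q^*(t)],\qquad B_t:=\sum_{s=1}^t\P(|S_s|=2),\qquad \Reg_t:=\sum_{s=1}^t\E[g_s^+].
\]
They are the queue length regret, the expected number of second answers, and the cumulative regret. Because of the positive part, second answers cannot offset routing errors in $\Reg_t$.

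A \emph{contextual instance} is one that satisfies the following two assumptions.

\begin{assumption}\label{ass:bounded}
$\|x_j\|_2\le1$ for all $x$ and $j$, and $\|\theta^*\|_2\le1$. Also, $\lambda\ge\lmin$ for a known constant $\lmin\in(0,1/4]$.
\end{assumption}

\begin{assumption}\label{ass:slack}
The slackness $\eps:=\bar\mu-\lambda$ is positive, where $\bar\mu:=1/\E_{x\sim\mc D}[1/\mu(x)]$.
\end{assumption}

Assumption~\ref{ass:slack} is the capacity slack condition of \citet{bae2026anytime}. It follows from the condition of \citet{bae2026learning} that $\mu(x)-\lambda$ is bounded away from zero for all contexts. We need no lower bound on the feature covariance.

A \emph{single-context instance} has one context, and each LLM has its own parameter $\theta_j=x_j^\top\theta^*\in(-1,1)$. We require that the best LLM is unique and that $0<\lambda<\max_j\mu_j$. In the analysis we label the LLMs so that $\mu=\mu_1>\mu_2\ge\dots\ge\mu_N$. Then $\eps=\mu_1-\lambda$, and we define
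\begin{equation}\label{eq:constants}
\Gamma:=\sum_{j\ge2}\frac{\mu_1-\mu_j}{\kl(\mu_j,\mu_1)},\quad
\gamma:=\log\frac{\mu_1(1-\lambda)}{\lambda(1-\mu_1)},\quad
\delta:=R(x,\{1,2\})-\mu_1,\quad
C^*:=\frac{\gamma\Gamma}{\delta}.
\end{equation}
Here $\kl$ is the Bernoulli relative entropy, $\Gamma$ is the constant of \citet{lai1985}, and $\delta$ is the largest gain from a second answer. The number $\gamma$ is the decay rate of the oracle's stationary queue length distribution, which by Lemma~\ref{lem:walk} is
\begin{equation}\label{eq:pi}
\pi_q=(\lambda/\mu_1)(1-e^{-\gamma})e^{-\gamma(q-1)},\qquad q\ge1.
\end{equation}

In both classes all logits lie in $[-1,1]$. Hence, for $j\ne j'$,
\begin{equation}\label{eq:ranges}
\tfrac14<\mu_j(x)<\tfrac34,\qquad \mu_j(x)+\tfrac1{70}\le R(x,\{j,j'\})\le\tfrac67 .
\end{equation}

\section{Lower bounds on the number of second answers}

The first result applies to every policy, including one that knows $T$, $\lambda$ and $\mc D$.

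\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $N\ge2$, $\eps\in(0,1/8]$ and $T\ge T_0(d,\eps)$. For every policy there is a contextual instance with slackness $\eps$ on which
\[
\max_{T\le t\le4T}R_t\ \ge\ \frac1{\eps^2}\left(c\sqrt{\frac dT}-\frac{2B_{4T}\log T}{T}\right).
\]
In particular, if $R_t\le0$ for $T\le t\le4T$ on all such instances, then $B_{4T}\ge c\sqrt{dT}/(2\log T)$ on one of them.
\end{theorem}

The hard instances have $\mu(x)-\lambda=\eps$ for every context, and their feature covariance is $\mathbf I/d$. So they also meet the stronger slackness and diversity conditions of \citet{bae2026learning}.

An instance-dependent bound has to exclude policies that are tuned to one instance. We call a policy \emph{consistent} if $B_t+\sum_{s\le t}R_s^+=O(t^p)$ for every $p>0$ on every single-context instance with $N$ LLMs.

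\begin{theorem}\label{thm:ilb}
Fix a consistent policy and a single-context instance. Suppose that $a:=\liminf_t B_t/(C^*\log\log t)$ is finite. Then
\[
\limsup_{t\to\infty}\,tR_t\ \ge\ (1-a)\,\frac\Gamma\eps .
\]
In particular, a consistent policy with $R_t\le0$ for all large $t$ has $B_t\ge(C^*-o(1))\log\log t$.
\end{theorem}

\section{Algorithms with rare second answers}

Both algorithms work in epochs. Epoch $m\ge0$ consists of the rounds $2^m\le t<2^{m+1}$.

\subsection{Contextual instances}

Algorithm~\ref{alg:burst} routes by inverse gap weighting \citep{abe1999,simchi2022} and schedules by estimated acceptance probability. It shows a second answer only after an unusual burst of arrivals.

\para{Routing and scheduling}
Let $\wh\mu^m_j(x)$ and $\wh\mu^m(x)$ be the values of $\mu_j(x)$ and $\mu(x)$ under the estimate $\wh\theta_m$. A query $x$ that arrives in epoch $m$ receives the \emph{index} $\wh\mu^m(x)$ and the routing distribution
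\[
P_m(j\mid x):=\frac1{N+\omega_m(\wh\mu^m(x)-\wh\mu^m_j(x))},\qquad \omega_m:=\sqrt{N2^m/d}.
\]
This formula is used for every $j$ except one maximizer of $\wh\mu_j^m(x)$, which receives the remaining probability. The query keeps its index and its routing distribution until it departs.

\para{Estimation}
Set $\wh\theta_m=0$ for $m\le2$. For $m\ge2$, let $I_m$ be the first quarter of epoch $m$, and call the queries that arrive during $I_m$ \emph{training queries}. If one arrives in round $s$, let $z_s$ be the feature vector used in its first service and $y_s\in\{0,1\}$ the outcome. Let $\ell_s(\theta):=\log(1+e^{z_s^\top\theta})-y_sz_s^\top\theta$. If $A(s)=0$, let $z_s=0$ and $\ell_s=0$. At the end of the epoch we set
\begin{equation}\label{eq:mle}
\wh\theta_{m+1}:=\arg\min_{\|\theta\|_2\le1}\Big\{\tfrac12\|\theta\|_2^2+\sum_{s\in I_m}\ell_s(\theta)\Big\},\qquad
\wh\eps_{m+1}:=\max\Big\{\frac1{m+1},\ H_m-\wh\lambda_m\Big\}.
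\end{equation}
Here $\wh\lambda_m$ is the fraction of rounds in $I_m$ with an arrival. The number $H_m$ is the harmonic mean of the indices of the epoch's training queries, or $0$ if there are none.

\para{Second answers}
For $m\ge3$, define
\[
n_m:=\Big\lceil\frac{\lmin\, m}{400\,\wh\eps_m^{\,2}}\Big\rceil,\qquad M_m:=\lceil2^{m/4}\rceil,\qquad b_m:=\frac am\sqrt{\frac{Nd}{2^m}}.
\]
In round $t$ of epoch $m$, split the $n_mM_m$ rounds that end with round $t-2$ into $M_m$ consecutive blocks of length $n_m$. We call $t$ a \emph{burst round} if the last block has the most arrivals, with ties broken uniformly at random. An epoch has no burst rounds if $m\le2$ or $n_mM_m\ge2^{m-2}$. In all other epochs, symmetry gives a burst round probability $1/M_m$, whatever the value of $\lambda$.

\begin{algorithm}[t]
\caption{Second answers after bursts (parameter $a\ge0$)}\label{alg:burst}
\begin{algorithmic}[1]
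\For{$t=1,2,\dots$, with $m$ the epoch of $t$}
 \State Sample $E(t)\sim\Bern(\min\{1,M_mb_m\})$ if $m\ge3$
 \If{$Q(t)\ge1$}
  \State Let $x_t$ be the waiting query with the largest index, the oldest in case of a tie
  \If{$t\ge\frac32\cdot2^m$ \textbf{and} some training query has never been served}
   \State Let $x_t$ be the oldest such query instead \label{line:catchup}
  \EndIf
  \State Draw $j$ from the routing distribution of $x_t$ and set $S_t\gets\{j\}$
  \If{$t$ is a burst round, $E(t)=1$, \textbf{and} $x_t$ has been served before}
   \State Add any other LLM to $S_t$
  \EndIf
  \State Serve $x_t$ with $S_t$
 \EndIf
 \State If $t$ is the last round of epoch $m\ge2$, compute \eqref{eq:mle}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
There are constants $c,C>0$, depending only on $\lmin$, such that Algorithm~\ref{alg:burst} satisfies the following on every contextual instance. For all $t\ge2$,
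\[
B_t\le Ca\,\frac{\sqrt{Ndt}}{\log t}\qquad\text{and}\qquad\Reg_t\le C\sqrt{Ndt}.
\]
For all $t\ge t_0(d,N,\lmin,\eps,a)$,
\[
R_t\le\frac{C-ca}{\eps^2}\sqrt{\frac{Nd}t}.
\]
\end{theorem}

Taking $a=2C/c$ gives $R_t<0$ for all $t\ge t_0$. For fixed $N$, Theorems~\ref{thm:lb} and~\ref{thm:ub} together show that the worst-case number of second answers needed for zero queue length regret is $\Theta(\sqrt{dt}/\log t)$.

\subsection{Single-context instances}

Algorithm~\ref{alg:level} does its routine exploration when the queue holds one query, which is where a mistake costs least. It shows second answers at a level $L$ close to the highest one that the queue still visits often enough.

Epoch $m$ follows \emph{plan $m$}, which is computed one epoch ahead, at the start of round $2^{m-1}$. At that moment, let $\wh\lambda$ be the empirical arrival rate. Let $n_j$ be the number of rounds in which $j$ was shown alone, and $\wh\mu_j$ the acceptance rate in these rounds ($0$ if $n_j=0$). The plan is built as follows.
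\begin{itemize}
\item LLM $j$ is \emph{known} if $n_j\ge m^5$. The \emph{leader} $J$ maximizes $\wh\mu_j$ among known LLMs, and is arbitrary if there are none. The runner-up $J'$ maximizes $\wh\mu_j$ over $j\ne J$.
\item The plan is \emph{safe} if $J$ is known, $\wh\mu_J<1$ and $0<\wh\lambda\le\wh\mu_J-1/m$. For a safe plan, we obtain $\wh\gamma$, $\wh\pi_q$ and $\wh C$ by putting the estimates into \eqref{eq:constants} and \eqref{eq:pi}, with $J,J'$ in place of $1,2$. We replace $\wh C$ by $m$ if it does not lie in $[0,m]$ or is undefined. We set $L:=\lceil(1-\eta)\log(2^m)/\wh\gamma\rceil$.
\item LLM $j\ne J$ is \emph{cleared} if the plan is safe, $\wh\mu_j<\wh\mu_J$, and $n_j\kl(\wh\mu_j,\wh\mu_J)\ge(1+\eta)\log(2^m)$. In this case $\rho_j$ is the point of $[1,m^6]$ nearest to $(1+2\eta)/(\wh\pi_1\kl(\wh\mu_j,\wh\mu_J))$.
\end{itemize}

\begin{algorithm}[t]
\caption{Second answers at one queue level (parameters $a\ge0$ and $\eta\in(0,1/2)$)}\label{alg:level}
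\begin{algorithmic}[1]
\State Choose $m_0\ge2$ such that $Nm^6\le2^{m-2}$ for all $m\ge m_0$
\State Before epoch $m_0$, show one uniformly random LLM whenever $Q(t)\ge1$
\For{each round $t$ of each epoch $m\ge m_0$ with $Q(t)\ge1$}
 \State Serve the oldest query, drawing $S_t$ with the following probabilities from plan $m$:
 \State \quad $\{j\}$ with probability $m^6/t$, for each $j\ne J$ that is not cleared
 \State \quad $\{j\}$ with probability $\ind{Q(t)=1}\,\rho_j/t$, for each cleared $j$
 \State \quad $\{J,J'\}$ with probability $\ind{Q(t)=L}\min\{1/2,\ a\wh C/(\wh\pi_Lt\log t)\}$, if the plan is safe
 \State \quad $\{J\}$ with the remaining probability, which is at least $1/4$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:iub}
On every single-context instance, Algorithm~\ref{alg:level} satisfies
\[
B_t=(a+o(1))\,C^*\log\log t,\qquad
\limsup_{t\to\infty}\,tR_t\le\big(1+2\eta-(1-\eta)a\big)\frac\Gamma\eps,
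\]
and $\Reg_t\le(1+2\eta+o(1))\,\Gamma\log t$.
\end{theorem}

The algorithm is therefore consistent. Since $\eta$ is arbitrary, Theorem~\ref{thm:ilb} is sharp for every $a\ge0$. For any $a>1$ and small enough $\eta$, we have $R_t<0$ for all large $t$, while the cumulative regret stays asymptotically within a factor $1+2\eta$ of the Lai--Robbins bound.

\para{Comparison with previous works}
With one answer per round, the worst-case queue length regret is $\Omega(t^{-1/2})$ \citep{bae2026algorithm}. The best anytime upper bound we know of is $O(\eps^{-9/2}d\,t^{-1/2}\log^{5/2}t)$, due to \citet{bae2026anytime}, who also prove a lower bound of order $\eps^{-2}\min\{d,\log N\}\,t^{-1/2}$ for large $t$. Without contexts, \citet{krishnasamy2021} prove a lower bound of order $1/t$ for infinitely many $t$, and match it up to logarithmic factors. Our results give the amount of extra generation at which these barriers disappear. Even at $a=0$, Theorem~\ref{thm:ub} removes the logarithms from the bound of \citet{bae2026anytime} and improves its dependence on $d$ and $\eps$. It pays a factor $\sqrt N$, which their bound does not have.

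\section{Conclusion}

We determined how many second answers offset the cost of learning in CQB-MNL. The number is $\Theta(\sqrt{dt}/\log t)$ in the worst case for fixed $N$, and the threshold is $C^*\log\log t$ on a single-context instance. In both cases a second answer is best spent when the queue is long.

The results have limits. They are asymptotic in $t$, and they concern the mean queue length, with the gain collected on rare long queues. The worst-case bounds differ by a factor $\sqrt N$. We obtain the exact constant only for a single context. With heterogeneous contexts the oracle is a priority queue, and the instance-dependent threshold remains open.

\appendix

\section{Related work}

\para{Queueing bandits}
Queue length regret is due to \citet{krishnasamy2021}, and its contextual version to \citet{bae2026queue}. Our Lemma~\ref{lem:effect} is an exact form of the policy-switching decomposition of the latter paper, for instances in which all queries have the same best acceptance probability. \citet{stahlbuhk2021} explore when the queue is empty. An empty queue gives no feedback in our model, and exploring at length one is the closest substitute. We know of no earlier study of how many two-answer rounds a queueing bandit needs.

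\para{Bandits with extra probes}
\citet{bhaskara2023} and \citet{guan2026} allow several probes in every round and compare with the best single arm. \citet{russo2024} and \citet{bacchiocchi2026} allow a limited number of queries that reveal the best action. The last of these papers observes that $k$ queries can lower the regret by order $k$ and so make it negative. In a queue, a well-timed extra answer is worth a factor $\log t$ more.

\para{Rarely used capacity}
Logarithmic trade-offs between delay and a small amount of dropping or diversion are familiar in queueing control \citep{neely2009,spencer2014}. Our factor $\log t$ has the same origin. Here the service rates must be learned, the rate of extra service must decay with time, and the guarantee must hold in each round.

\para{Tools}
The routing rule of Algorithm~\ref{alg:burst} and its epoch-by-epoch analysis adapt \citet{simchi2022}. The leave-one-out bound follows \citet{koren2015}. Writing the queue length as an integral of workloads is an idea of \citet{scully2020}. The clearing test and the plug-in exploration rates of Algorithm~\ref{alg:level} are in the style of \citet{honda2010} and \citet{combes2017}.

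\section{Regret analysis}

This section explains the rates. The complete proofs start in Appendix~\ref{sec:formal}.

\para{The value of a departure}
Suppose that all queries have the same best acceptance probability. An extra departure at queue length $q$ shortens the queue by one until the queue drains, which takes $q/\eps$ rounds on average. So a routing error of size $\Delta$ costs $\Delta q/\eps$, and a second answer that adds $\delta$ to the acceptance probability gains $\delta q/\eps$. Around time $t$, the longest queues that occur with probability about $1/t$ have length $(\log t)/\gamma$. A second answer can therefore gain about $\delta\log t/(\gamma\eps)$.

\para{Balancing the two}
On a fixed instance, exploration at $q=1$ costs $\Gamma/(\eps t)$ per round. To offset it, second answers must be shown at rate $C^*/(t\log t)$, which sums to $C^*\log\log t$. In the worst case, errors of size $\sqrt{d/t}$ cannot be detected, so they also occur at the typical queue length $1/\eps$. They cost about $\eps^{-2}\sqrt{d/t}$ per round. Since $\gamma$ is of order $\eps$, a second answer gains about $\eps^{-2}\log t$, and the slackness cancels.

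\para{Main difficulties}
A policy could lengthen its own queue on purpose, so the value of a second answer has no uniform bound. The lower bounds deal with this by capping the queue length at a level that the oracle rarely reaches. For Algorithm~\ref{alg:burst}, the learner and the oracle serve queries in different orders. We compare their workloads above each index threshold and integrate over the threshold.

\section{Formal regret analysis}\label{sec:formal}

Appendix~\ref{ssec:effect} computes the effect of one decision. Appendices~\ref{ssec:lb} and~\ref{ssec:ilb} prove the lower bounds, and Appendices~\ref{ssec:ub} and~\ref{ssec:iub} prove the upper bounds. We call a quantity \emph{negligible} if it is $O(t^{-p})$ for every $p>0$. In statements about epoch $m$, we take $t=2^m$.

\subsection{The effect of one decision}\label{ssec:effect}

Call an instance \emph{flat} if $\mu(x)$ equals the same number $\mu$ for all $x$. Then $\eps=\mu-\lambda$. Let
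\[
r:=e^{-\gamma}:=\frac{\lambda(1-\mu)}{\mu(1-\lambda)},\qquad Z(t):=Q(t)-D(t),
\]
and define $Z^*(t)$ in the same way for the oracle. Then $R_{t+1}=\E[Z(t)-Z^*(t)]$.

Under $\P_q$, let $(Y_k)_{k\ge0}$ be a random walk with $Y_0=q$. Its steps are distributed as a $\Bern(\lambda)$ variable minus an independent $\Bern(\mu)$ variable. Let $\tau:=\min\{k:Y_k=0\}$. Lemma~\ref{lem:walk} lists the facts about this walk that we use.

\begin{lemma}\label{lem:effect}
On a flat instance, for every policy and every function $f:\mathbb Z_{\ge0}\to\mathbb R$,
\[
\E f(Z(t))-\E f(Z^*(t))=\sum_{s=2}^t\E\big[g_s\,\phi^f_{t-s}(Q(s))\big],\qquad
\phi^f_k(q):=\E_q\big[(f(Y_k)-f(Y_k-1))\ind{\tau>k}\big].
\]
\end{lemma}

Take $f(z)=\min\{z,L\}$ for an integer $L\ge1$. We have $Z(t)\ge f(Z(t))$, and $\E[(Z^*(t)-L)^+]\le r^L/(1-r)$ by Lemma~\ref{lem:walk}(iii). Therefore
\begin{equation}\label{eq:capped}
R_{t+1}\ge\sum_{s=2}^t\E\big[g_s\,\P_{Q(s)}(\tau>t-s,\ Y_{t-s}\le L)\big]-\frac{r^L}{1-r}.
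\end{equation}

\subsection{Worst-case lower bound (proof of Theorem~\ref{thm:lb})}\label{ssec:lb}

Throughout this proof, $T$ is large in terms of $d$ and $\eps$.

\para{Instances}
The context is a uniformly random type $i\in[d]$. Its features are $x_1=\mathbf e_i$ and $x_j=-\mathbf e_i$ for $j\ge2$. For $v\in\{-1,1\}^d$, instance $v$ has
\[
\theta^*=hv,\qquad h:=\frac1{1500}\sqrt{\frac dT},\qquad \mu=\frac1{1+e^{-h}},\qquad\lambda=\mu-\eps .
\]
It is flat, and $\|\theta^*\|_2\le1$, $\lambda\ge3/8$ and $\mu\le0.55$. A single answer is either \emph{right}, with $g_s=0$, or \emph{wrong}, with $g_s=2\mu-1\ge h/3$. Flipping $v_i$ exchanges right and wrong for type $i$. We also have
\[
\eps\le1-r\le\gamma\le\frac1r-1=\frac{\eps}{\lambda(1-\mu)}\le6\eps.
\]

Let $q_0:=\lceil1/(12\eps)\rceil$ and $q_1:=8/\eps$. A round $s\in[T,2T]$ is \emph{counted} if $|S_s|=1$ and $q_0\le Q(s)\le q_1$. Let $X$ be the number of counted rounds with a wrong answer.

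\para{From wrong answers to queue length}
Let $L:=\lceil\eps^{-1}\log T\rceil$, so that $r^L/(1-r)\le1/(\eps T)$. Summing \eqref{eq:capped} over $t\in[T,3T]$ gives
\[
\sum_{t=T}^{3T}R_{t+1}\ge\sum_{s=2}^{3T}\E[g_s\psi_s(Q(s))]-\frac3\eps,\qquad
\psi_s(q):=\sum_{t=\max\{s,T\}}^{3T}\P_q(\tau>t-s,\ Y_{t-s}\le L).
\]
By Lemma~\ref{lem:walk}(ii), $0\le\psi_s\le L/\eps\le2\eps^{-2}\log T$. Now let $s\in[T,2T]$ and $q\in[q_0,q_1]$. The walk cannot exceed $L$ in its first $L-q_1$ steps, so Lemma~\ref{lem:walk}(i) gives
\[
\psi_s(q)\ge\sum_{0\le k\le L-q_1}\P_q(\tau>k)=\frac q\eps-o(1)\ge\frac1{24\eps^2}.
\]
Since $g_s\ge-\ind{|S_s|=2}$, on every instance $v$ we obtain
\begin{equation}\label{eq:lbmain}
(2T+1)\max_{T\le t\le4T}R_t\ \ge\ \frac{h\,\E_v[X]}{72\,\eps^2}-\frac{2B_{4T}\log T}{\eps^2}-\frac3\eps .
\end{equation}

If $\max_{T\le t\le4T}R_t>1$ on some instance, the theorem holds there. If $B_{4T}>T^{3/4}$ on some instance, the theorem follows from \eqref{eq:lbmain} and $X\ge0$, because $B_{4T}\log T$ then dominates $\sqrt{dT}$. From now on we assume that neither happens.

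\para{Many rounds are counted}
By Lemma~\ref{lem:walk}(iii), for $s\ge T$ we have $\P(Z^*(s)\ge q_0)=r^{q_0}-o(1)\ge1/4$, since $\gamma q_0\le5/4$. Apply Lemma~\ref{lem:effect} with $f(z)=\ind{z\ge q_0}$, and use Lemma~\ref{lem:walk}(ii) and $Q(s)\ge Z(s)$. This gives
\[
\sum_{s=T}^{2T}\P(Q(s)\ge q_0)\ge\frac T4-\frac{B_{4T}}\eps .
\]
For $s\in[T,2T]$ we also have $\E Q(s)\le1+1/(4\eps)\le1/(2\eps)$, so $\P(Q(s)>q_1)\le1/16$. The expected number of counted rounds is therefore at least
\[
\frac T4-\frac{T+1}{16}-\Big(1+\frac1\eps\Big)T^{3/4}\ge\frac T8.
\]

\para{Many counted rounds are wrong}
We use Assouad's method. Let $T_i$ be the number of rounds up to $2T$ in which type $i$ is served. Every service succeeds with probability at least $1/4$. So $T_i$ is stochastically dominated by a sum of $\mathrm{Bin}(2T,1/d)$ independent geometric variables with mean $4$. Hence $\E_vT_i\le8T/d$ and $\E_vT_i^2\le120(T/d)^2$.

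Let $v'$ be $v$ with coordinate $i$ flipped. The two instances differ only in rounds that serve type $i$, and there each logit changes by at most $2h$. By the chain rule and Lemma~\ref{lem:info}(i), the laws of the first $2T$ rounds have relative entropy at most $2h^2\E_vT_i\le(4/1500)^2$.

Let $X_{v,i}\le T_i$ be the number of counted rounds of type $i$ whose answer is right under $v$. These answers are wrong under $v'$. By Lemma~\ref{lem:info}(ii),
\[
\E_vX_{v,i}\le\E_{v'}X_{v,i}+\frac4{1500}\sqrt{480}\,\frac Td\le\E_{v'}X_{v,i}+\frac T{16d}.
\]
Sum over $i$ and average over $v$. On average, the right counted rounds outnumber the wrong ones by at most $T/16$. Their total is at least $T/8$, so $\E_v[X]\ge T/32$ for some $v$. Substituting this into \eqref{eq:lbmain} proves the theorem. \qed

\begin{remark}\label{rem:coin}
Suppose that a policy may show a second answer in round $s$ only if a fresh $\Bern(\beta_s)$ coin succeeds, for a deterministic sequence $(\beta_s)$. Suppose also that $R_t\le0$ for all $t\ge t_0$ on all contextual instances with slackness $\eps$. Then $\sum_{s\le4T}\beta_s\ge c\sqrt{dT}$ for all large $T$.

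Indeed, $\psi_s(q)\le\E_q\tau=q/\eps$, and the coin is independent of $Q(s)$. So the middle term of \eqref{eq:lbmain} can be replaced by $\sum_{s\le4T}\beta_s\E[Q(s)]/\eps\le t_0^2/\eps+\eps^{-2}\sum_{s\le4T}\beta_s$. If $\sum_{s\le4T}\beta_s>T^{3/4}$, there is nothing to prove. Otherwise $\E_v[X]\ge T/32$ for some $v$, as above.
\end{remark}

\subsection{Instance-dependent lower bound (proof of Theorem~\ref{thm:ilb})}\label{ssec:ilb}

In this proof, constants may depend on the instance, the policy and $\eta\in(0,1)$. The next lemma gives the rate at which second answers can be exchanged for routing errors.

\begin{lemma}\label{lem:exchange}
On a single-context instance, every policy satisfies, as $T\to\infty$,
\[
\eps\sum_{t=2}^{T^2}\frac{R_{t+1}}{\log t}+(1+\eta)\frac\delta\gamma B_{T^2}\ \ge\ (1-\eta)\sum_{s=2}^T\frac{\E[g_s^+]}{\log s}-O(1).
\]
\end{lemma}

For a consistent policy, the lemma shows that $\Reg_T=O(T^p)$ for every $p>0$ on every single-context instance. We can therefore use the argument of \citet{lai1985}.

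Fix $j\ge2$, and form a second instance by raising $\theta_j$ to some $\theta_j'\in(\theta_1,1)$. Write $\P'$ and $\mu_j'$ for its law and for the new acceptance probability of $j$. Let $n_j(t)$ be the number of rounds up to $t$ with $S_s=\{j\}$, and let $F:=\{n_j(t)\ge\lambda t/4\}$. By Markov's inequality, $\P(F)\le t^{-1+o(1)}$.

Every arrival is followed by a round with a nonempty queue. So, except with negligible probability, at least $\lambda t/2$ rounds are nonempty. On $F^c$, at least $\lambda t/4$ of them show a pair or a single LLM other than $j$. Markov's inequality on the second instance then gives $\P'(F^c)\le t^{-1+o(1)}$.

By Lemma~\ref{lem:info}(i), a two-answer round contributes at most $1$ to the relative entropy between the two laws. Lemma~\ref{lem:info}(iii) now yields
\[
\E[n_j(t)]\,\kl(\mu_j,\mu_j')+B_t\ge(1-o(1))\log t.
\]
Take each $\theta'_j$ close enough to $\theta_1$ and sum over $j$. For some constant $C_1$ and all large $t$,
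\[
\Reg_t\ge(1-\eta)\Gamma\log t-C_1B_t.
\]
For any large fixed $t_1$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{s=2}^T\frac{\E[g_s^+]}{\log s}\ge\sum_{t=t_1}^{T-1}\Reg_t\Big(\frac1{\log t}-\frac1{\log(t+1)}\Big)
\ge(1-\eta)\Gamma\log\log T-\frac{C_1B_T}{\log t_1}-O(1).
\end{equation}

Let $\varrho$ be any real number above $\limsup_ttR_t$. Then $\sum_{t=2}^{T^2}R_{t+1}/\log t\le\varrho\log\log T+O(1)$. Since $B_t$ is nondecreasing and $\log\log T^2=\log\log T+\log2$, there is a sequence $T\to\infty$ along which $B_T\le B_{T^2}\le(a+o(1))C^*\log\log T$. Combine Lemma~\ref{lem:exchange} with \eqref{eq:abel} along this sequence, and divide by $\log\log T$. As $\delta C^*/\gamma=\Gamma$, we get
\[
\eps\varrho+(1+\eta)a\Gamma\ge(1-\eta)^2\Gamma-\frac{C_1aC^*}{\log t_1}.
\]
Letting $t_1\to\infty$ and then $\eta\to0$ gives $\eps\varrho\ge(1-a)\Gamma$. \qed

\subsection{Analysis of Algorithm~\ref{alg:burst} (proof of Theorem~\ref{thm:ub})}\label{ssec:ub}

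Here $c$ and $C$ depend only on $\lmin$ and may change from line to line. Negligible terms, $o(1)$ terms and the meaning of ``large'' depend only on $d,N,\lmin,\eps,a$. Let $\alpha_m:=\sqrt{Nd/2^m}=N/\omega_m$.

\para{Coupling}
We attach to each round $s$ an independent package $\Xi_s$. It contains $A(s)$, $x^{(s)}$ and a sequence of independent pairs of uniform variables. The $k$-th pair is used in the $k$-th service of the query that arrives in round $s$. Its first coordinate draws the LLM $j_k$ from the routing distribution. Its second coordinate $U_k$ decides the outcome: an assortment $S$ is accepted if $U_k\le R(x^{(s)},S)$. The oracle uses the same packages.

The \emph{sizes} of the query for the learner and for the oracle are
\[
\sigma_s:=A(s)\min\{k:U_k\le\mu_{j_k}(x^{(s)})\}\ \ge\ \sigma^*_s:=A(s)\min\{k:U_k\le\mu(x^{(s)})\}.
\]
The \emph{remaining size} of a waiting query is its size minus the number of services it has received. Let $W(s)$ be the learner's total remaining size at the start of round $s$. Without second answers, this would be
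\[
\overline W(1)=0,\qquad\overline W(s+1)=(\overline W(s)-1)^++\sigma_s .
\]
A second answer can only make a query leave earlier, so $G(s):=\overline W(s)-W(s)\ge0$.

A first service never has a second answer. Line~\ref{line:catchup} ensures that every training query is served within the first three quarters of its epoch. Hence $\wh\theta_{m+1}$ and $\wh\eps_{m+1}$ are functions of the packages in $I_2\cup\dots\cup I_m$. They are also determined by what has been observed before round $\frac74\cdot2^m$.

\para{Estimation error}
Let $\Delta_j(x):=\mu(x)-\mu_j(x)$, and define
\[
\nu_m(x):=\sum_jP_m(j\mid x)\mu_j(x),\qquad
e_m(x):=\max_j\big\{|\wh\mu^m_j(x)-\mu_j(x)|-\tfrac12\Delta_j(x)\big\},\qquad
\bar e_m:=\int e_m\,d\mc D.
\]
Given $\wh\theta_m$, a query $x$ that arrives in epoch $m$ has a geometric size with parameter $\nu_m(x)>1/4$.

\begin{lemma}\label{lem:est}
\textup{(i)} For all $x$, we have $|\wh\mu^m(x)-\mu(x)|\le e_m(x)$ and $0\le\mu(x)-\nu_m(x)\le2\alpha_m+4e_m(x)$.

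\textup{(ii)} $\E[\bar e_m]\le C\alpha_m$ for all $m$.

\textup{(iii)} Except with negligible probability, $\bar e_m\le2^{-m/10}$ and $\eps/2\le\wh\eps_m\le2\eps$.
\end{lemma}

We call epoch $m$ \emph{accurate} if the two bounds in (iii) hold. Fix a large $t$ and let $w:=\lceil t^{1/3}\rceil$. Let $\mc E$ be the event that, for every $s\in[t/2,t]$, $\overline W$ is zero at some round of $[s-w,s-1]$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $c_1\in(0,1/10]$ such that the following holds with $\vartheta:=c_1\eps$. If $s$ is large and its epoch is accurate, then
\begin{equation}\label{eq:mgf}
\E[e^{\vartheta(\sigma_s-1)}\mid\Xi_1,\dots,\Xi_{s-1}]\le e^{-\vartheta\eps/2}.
\end{equation}
Moreover, $\P(\mc E^c)$ is negligible, and on $\mc E$ line~\ref{line:catchup} is not used in $[t/2,t]$.
\end{lemma}

The last ingredient bounds from below the work that second answers remove.

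\begin{lemma}\label{lem:gain}
For large $t$, we have $\E[G(t)\mathbf 1_{\mc E}]\ge c\,a\,\eps^{-2}\sqrt{Nd/t}$.
\end{lemma}

\para{Bounds on $B_t$ and $\Reg_t$}
The blocks used in epoch $m$ lie after $I_{m-1}$. Given $\wh\eps_m$, their arrival counts are therefore i.i.d. So a round of epoch $m$ has a second answer with probability at most $b_m$. Summing $2^mb_m$ over $3\le m\le\log_2t$ gives the bound on $B_t$.

In each round, $g_s^+$ is at most the gap $\Delta_j$ of the LLM drawn first. By Wald's identity, a query $x$ of epoch $m$ contributes at most $(\mu(x)-\nu_m(x))/\nu_m(x)$ in expectation. Lemma~\ref{lem:est} then gives $\Reg_t\le C\sum_{m\le\log_2t}2^m\alpha_m\le C\sqrt{Ndt}$.

\para{Queue length as an integral of workloads}
For a query that arrives in round $s$ of epoch $m$, write $\wh\mu_{(s)}$, $\mu_{(s)}$, $\nu_{(s)}$ and $e_{(s)}$ for the values of $\wh\mu^m$, $\mu$, $\nu_m$ and $e_m$ at $x^{(s)}$. For $u\in[0,1]$, let $W_u(t)$ be the total remaining size of the learner's queries with index at least $u$. Define $W_u^*(t)$ in the same way for the oracle, whose index is $\mu(x)$.

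Given the observed history, the remaining size of a waiting query is geometric. Its parameter is $\mu_{(s)}$ for the oracle, and $\nu_{(s)}\le\wh\mu_{(s)}+e_{(s)}$ for the learner. So the parameter times the remaining size has conditional mean one. This gives
\begin{equation}\label{eq:wine}
\E Q^*(t)=\E\int_0^1W^*_u(t)\,du,\qquad
\E Q(t)\le\E\Big[\int_0^1W_u(t)\,du+\sum_{s\text{ waiting at }t}e_{(s)}\sigma_s\Big].
\end{equation}
The expression in brackets is at most $2\sum_{s<t}\sigma_s$. By the Cauchy--Schwarz inequality, its expectation over $\mc E^c$ is negligible.

Let $\sigma_{s,u}:=\sigma_s\ind{\wh\mu_{(s)}\ge u}$ and $\sigma^*_{s,u}:=\sigma_s^*\ind{\mu_{(s)}\ge u}$, and set
\[
\Phi_u:=1+\max_{t-w\le k<t}\sum_{s=k}^{t-1}(\sigma_{s,u}-1),\qquad
\Phi^*_u:=1+\max_{t-w\le k<t}\sum_{s=k}^{t-1}(\sigma^*_{s,u}-1).
\]
The oracle satisfies $W_u^*(s+1)=(W_u^*(s)-1)^++\sigma_{s,u}^*$, so $W^*_u(t)\ge\Phi^*_u$.

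On $\mc E$, the learner serves in index order throughout $[t-w,t]$. There it satisfies $W_u(s+1)\le(W_u(s)-1)^++\sigma_{s,u}$, and $W_u$ is zero at some round of $[t-w,t-1]$. Hence $W_u(t)\le\Phi_u$. All indices exceed $1/4$, so for $u\le1/4$ we have $\Phi_u=\overline W(t)$ and $W_u(t)=\Phi_u-G(t)$ on $\mc E$.

For $s\in[t-w,t-1]$, define
\[
\chi_s:=\mathbf 1\Big\{\sum_{i=k}^{t-1}(\sigma_i-1)\ge-1\text{ for some }k\in[t-w,s]\Big\}.
\]
If $k$ attains the maximum in $\Phi_u\ge0$, then $\chi_s=1$ for all $s\ge k$. Therefore $\Phi_u-\Phi_u^*\le\sum_s\chi_s(\sigma_{s,u}-\sigma^*_{s,u})^+$. By Lemma~\ref{lem:est}(i),
\[
\int_0^1(\sigma_{s,u}-\sigma^*_{s,u})^+du\le\sigma_s-\sigma_s^*+e_{(s)}\sigma_s.
\]
On $\mc E$, every query waiting at $t$ arrived at or after the last zero of $\overline W$ before $t$, so it has $\chi_s=1$. Combining these facts with \eqref{eq:wine},
\begin{equation}\label{eq:split}
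R_t\le\sum_{s=t-w}^{t-1}\E[\chi_s\zeta_s]-\tfrac14\E[G(t)\mathbf 1_{\mc E}]+\text{negligible},\qquad
\zeta_s:=\sigma_s-\sigma^*_s+2e_{(s)}\sigma_s .
\end{equation}

\para{Completing the proof}
At most two epochs meet $[t-w,t]$. Let $\mc G$ be the $\sigma$-algebra generated by their estimates $\wh\theta_m$ and $\wh\eps_m$. Let $\mc A\in\mc G$ be the event that these epochs are accurate. The packages from round $t-w$ on are independent of $\mc G$, and $\mc A^c$ contributes a negligible amount to \eqref{eq:split}.

On $\mc A$, condition on $\mc G$ and $\Xi_s$. By \eqref{eq:mgf}, the process $\exp(\vartheta\sum_{i=k}^{t-1}(\sigma_i-1))$ is a supermartingale as $k$ decreases from $s$ to $t-w$. The maximal inequality gives
\[
\P(\chi_s=1\mid\mc G,\Xi_s)\le e^{\vartheta\sigma_s}e^{-\vartheta\eps(t-1-s)/2}.
\]
Next, condition on $\mc G$, on an arrival with context $x^{(s)}$, and on $\sigma_s^*$. Then $\sigma_s>\sigma_s^*$ with probability $1-\nu_{(s)}/\mu_{(s)}$, and in that case $\sigma_s-\sigma_s^*$ is geometric with parameter $\nu_{(s)}$. All the geometric parameters exceed $1/4$, and $\frac34e^{\vartheta}<0.83$. So, with $m$ the epoch of $s$,
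\[
\E[\zeta_se^{\vartheta\sigma_s}\mid\mc G]\le C\int(\mu-\nu_m+e_m)\,d\mc D\le C(\alpha_m+\bar e_m).
\]
We have $\sum_{k\ge0}e^{-\vartheta\eps k/2}\le C\eps^{-2}$. By Lemma~\ref{lem:est}(ii), the sum in \eqref{eq:split} is therefore at most $C\eps^{-2}\sqrt{Nd/t}$. Lemma~\ref{lem:gain} now gives the bound on $R_t$. \qed

\subsection{Analysis of Algorithm~\ref{alg:level} (proof of Theorem~\ref{thm:iub})}\label{ssec:iub}

Here constants may depend on the instance, $a$ and $\eta$. We generate round $t$ from $A(t)$ and two independent uniform variables $U_t$ and $U_t'$. The assortment is accepted if $U_t\le R(x,S_t)$. It is drawn using $U'_t$, in such a way that it contains the leader whenever $U_t'>Nm^6/t$.

Call plan $m$ \emph{regular} if $J=1$ and both $\wh\lambda$ and $\wh\mu_1$ are within $m^{-3/2}$ of their true values. For large $m$, a regular plan is safe and has $\wh\gamma=\gamma+O(m^{-3/2})$. So, uniformly over regular plans and rounds $t$ of their epochs,
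\begin{equation}\label{eq:regular}
L=\frac{(1-\eta)\log t}\gamma+O(1),\qquad\frac{\wh\pi_1}{\pi_1}\to1,\qquad\frac{\wh\pi_L}{\pi_L}\to1,\qquad
p_t:=\frac{a\wh C}{\wh\pi_Lt\log t}=O(t^{-\eta}).
\end{equation}

\begin{lemma}\label{lem:leader}
The leader of plan $m$ has $\mu_J>\lambda$, except with negligible probability. Plan $m$ is regular with probability $1-O(2^{-(1+\eta/2)m})$.
\end{lemma}

Let $w_t:=\lceil\log^2t\rceil$. Let $Q_t^\circ(\cdot)$ be an oracle queue that starts empty in round $t-2w_t$ and uses the same variables $A(s)$ and $U_s$. The plans in force during $[t-w_t,t]$ are computed by round $t/2$, so they are independent of $Q_t^\circ$. For $s\in[t-w_t,t]$, Lemma~\ref{lem:walk}(iii) shows that the law of $Q^\circ_t(s)$ is within negligible total variation distance of $\pi$.

\begin{lemma}\label{lem:close}
$\P(Q(t)>w_t)$ is negligible, and $\P(Q(t)\ne Q_t^\circ(t))=O(t^{-1}\log^8t)$.
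\end{lemma}

For $\iota>0$, call a plan \emph{$\iota$-good} if it is regular, every $j\ge2$ is cleared, and $|\wh\mu_j-\mu_j|\le\iota$ for all $j$.

\begin{lemma}\label{lem:good}
For every $\iota>0$ there is $c>0$ such that plan $m$ is $\iota$-good with probability $1-O(2^{-cm})$.
\end{lemma}

\para{Rate of routing errors}
Under a regular plan, every pair that is shown contains LLM 1. So $g_t>0$ only if some $j\ge2$ is shown alone, which has probability at most $Nm^6/t$. By Lemmas~\ref{lem:leader} and~\ref{lem:good}, plans that are not $\iota$-good contribute $O(t^{-1-c})$ to $\E[g_t^+]$, for some $c>0$.

Under an $\iota$-good plan, LLM $j\ge2$ is shown alone only when $Q(t)=1$, and then with probability $\rho_j/t$. By \eqref{eq:ranges}, $\pi_1\kl(\mu_j,\mu_1)<1$. Hence $\rho_j\to(1+2\eta)/(\pi_1\kl(\mu_j,\mu_1))$ as $m\to\infty$ and $\iota\to0$. By Lemma~\ref{lem:close}, $\P(Q(t)=1)\to\pi_1$. Since $\iota$ is arbitrary,
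\begin{equation}\label{eq:errrate}
\E[g_t^+\ind{Q(t)=1}]\le(1+2\eta+o(1))\frac\Gamma t,\qquad\E[g_t^+\ind{Q(t)>1}]=O(t^{-1-c}).
\end{equation}
Summing over $t$ gives the bound on $\Reg_t$.

\para{Rate of second answers}
By Lemmas~\ref{lem:leader} and~\ref{lem:close} and the bound on $p_t$ in \eqref{eq:regular},
\[
\P(|S_t|=2)=\E[\ind{\text{regular}}\ind{Q_t^\circ(t)=L}\,p_t]+O(t^{-1-\eta/2}).
\]
The plan is independent of $Q_t^\circ(t)$. So we may replace $\ind{Q_t^\circ(t)=L}$ by $\pi_L$, at a negligible cost. Since $0\le\wh C\le m$, Lemma~\ref{lem:good} and continuity give $\E[\ind{\text{regular}}\wh C]\to C^*$. Hence
\begin{equation}\label{eq:pairrate}
\P(|S_t|=2)=\frac{aC^*+o(1)}{t\log t},
\end{equation}
and summing gives the formula for $B_t$.

The same computation applies if we keep only $\iota$-good plans. For small $\iota$, these plans have $\mu_{J'}=\mu_2$. So the right-hand side of \eqref{eq:pairrate} also gives the probability that the plan is $\iota$-good, $Q(t)=L$ and $g_t=-\delta$.

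\para{Completing the proof}
Lemma~\ref{lem:effect} with $f(z)=z$ gives
\[
R_{t+1}=\sum_{s=2}^t\E\big[g_s\,\P_{Q(s)}(\tau>t-s)\big].
\]
For $s\le\sqrt t$ we have $Q(s)\le\sqrt t$. For $s>\sqrt t$ we have $Q(s)\le w_t$, except with negligible probability. By Lemma~\ref{lem:walk}(i), the terms with $s<t-\log^3t$ therefore have a negligible sum.

Consider the remaining terms. By \eqref{eq:errrate} and $\E_1\tau=1/\eps$, the positive parts of $g_s$ contribute at most $(1+2\eta+o(1))\Gamma/(\eps t)$. For the negative parts, \eqref{eq:regular} provides a deterministic integer $L^-=(1-\eta)\gamma^{-1}\log t-O(1)$ with $L\ge L^-$ under regular plans. The probability $\P_q(\tau>k)$ is nondecreasing in $q$, and $\sum_{k\le\log^3t}\P_{L^-}(\tau>k)=L^-/\eps-o(1)$. So the negative parts lower $R_{t+1}$ by at least
\[
\delta\cdot\frac{aC^*-o(1)}{t\log t}\cdot\frac{(1-\eta)\log t}{\gamma\eps}=\big((1-\eta)a-o(1)\big)\frac\Gamma{\eps t}.
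\]
This proves the theorem. \qed

\section{Deferred proofs for Appendices~\ref{ssec:effect} and~\ref{ssec:ilb}}

\subsection{Proof of Lemma~\ref{lem:effect}}

On a flat instance, $Z^*$ is a Markov chain with $Z^*(1)=0$. It moves from $z$ to $(z+\xi)^+$, where $\xi$ is a step of $Y$. Let $V_k(z)$ be the expectation of $f$ after $k$ steps of this chain from $z$.

Run two copies of the chain from $q\ge1$ and $q-1$ with the same steps. They equal $Y_k$ and $Y_k-1$ for $k<\tau$, and they coincide from time $\tau$ on. So $V_k(q)-V_k(q-1)=\phi_k^f(q)$.

Since $Z(1)=0$, we can telescope:
\[
\E f(Z(t))-\E f(Z^*(t))=\sum_{s=2}^t\E\big[V_{t-s}(Z(s))-V_{t-s+1}(Z(s-1))\big].
\]
The $s$-th term would be zero if the departure probability in round $s$ were $\mu\ind{Q(s)\ge1}$. Given the history and the action, it is smaller than this by $g_s$. This moves probability $g_s$ from $Z(s)=Q(s)-1$ to $Z(s)=Q(s)$. So the term equals $\E[g_s\phi^f_{t-s}(Q(s))]$. \qed

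\subsection{Proof of Lemma~\ref{lem:exchange}}

Let $L_t:=\lceil(1+\eta/2)\gamma^{-1}\log t\rceil$, so that $\sum_tr^{L_t}<\infty$. Apply \eqref{eq:capped} with $L=L_t$, divide by $\log t$, and sum. This gives
\[
\sum_{t=2}^{T^2}\frac{R_{t+1}}{\log t}\ge\sum_{s=2}^{T^2}\E[g_s\psi_s(Q(s))]-O(1),\qquad
\psi_s(q):=\sum_{t=s}^{T^2}\frac{\P_q(\tau>t-s,\ Y_{t-s}\le L_t)}{\log t}.
\]
Only $1\le q\le s$ matters, because $Q(s)\le s$. Let $s':=s+\lceil4s/\eps\rceil$. By Lemma~\ref{lem:walk}(i), $\sum_{t>s'}\P_q(\tau>t-s)=O(e^{-\eps s})$. By Lemma~\ref{lem:walk}(ii), for all $s$ above a constant $s_0$,
\[
\psi_s(q)\le\frac{L_{s'}}{\eps\log s}+O(e^{-\eps s})\le\frac{1+\eta}{\gamma\eps}.
\]

For a lower bound, let $s_0\le s\le T$, with $s_0$ large enough that $s'\le s^2\le T^2$. The walk passes through $1$ before it reaches $0$. By the strong Markov property,
\[
\psi_s(q)\ge\frac{\E_1[\#\{k<\tau:Y_k\le L_s\}]-O(e^{-\eps s})}{\log s'}.
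\]
The expectation tends to $\E_1\tau=1/\eps$ as $s\to\infty$. After enlarging $s_0$, we get $\psi_s(q)\ge(1-\eta)/(\eps\log s)$.

The rounds $s<s_0$ contribute $O(1)$. In the other rounds we use $\psi_s\ge0$ and $g_s\ge g_s^+-\delta\ind{|S_s|=2}$. Multiplying by $\eps$ gives the lemma. \qed

\section{Deferred proofs for Appendix~\ref{ssec:ub}}

\subsection{Proof of Lemma~\ref{lem:est}}

\para{Part (i)}
We omit the argument $x$. Every $j$ satisfies $\wh\mu_j^m\le\mu_j+\Delta_j/2+e_m\le\mu+e_m$. A best LLM satisfies $\wh\mu_j^m\ge\mu-e_m$. So $|\wh\mu^m-\mu|\le e_m$, and
\begin{equation}\label{eq:gaps}
\tfrac12\Delta_j-2e_m\le\wh\mu^m-\wh\mu_j^m\le\tfrac32\Delta_j+2e_m.
\end{equation}
By the definition of $P_m$, we have $\sum_jP_m(j)(\wh\mu^m-\wh\mu_j^m)\le N/\omega_m=\alpha_m$. The left inequality in \eqref{eq:gaps} then gives $\mu-\nu_m\le2\alpha_m+4e_m$.

\para{Regression error}
Fix $m\ge2$ and condition on $\wh\theta_m$. The $n:=2^{m-2}$ losses $\ell_s$ with $s\in I_m$ are then i.i.d. On the unit ball they satisfy
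\[
\nabla^2\ell_s\succeq z_sz_s^\top/6,\qquad|\ell_s(\theta)-\ell_s(\theta')|\le|z_s^\top(\theta-\theta')|.
\]
Define $\mc L(\theta):=\E[\ell_s(\theta)-\ell_s(\theta^*)]$ and
\[
\xi_m(x):=\sum_jP_m(j\mid x)(\wh\mu_j^{m+1}(x)-\mu_j(x))^2,\qquad\bar\xi_m:=\int\xi_m\,d\mc D.
\]
Pinsker's inequality gives $\mc L(\wh\theta_{m+1})\ge2\lambda\bar\xi_m$.

We first bound the mean. Add one independent loss, and number the losses $1,\dots,n+1$. Let $F$ be the objective in \eqref{eq:mle} with all $n+1$ losses, and let $V:=\mathbf I+\sum_iz_iz_i^\top$. Let $\theta^0$ and $\theta^i$ minimize $F$ and $F-\ell_i$ over the ball. Then
\[
\tfrac1{12}\|\theta^i-\theta^0\|_V^2\le F(\theta^i)-F(\theta^0)\le\ell_i(\theta^i)-\ell_i(\theta^0)\le\|z_i\|_{V^{-1}}\|\theta^i-\theta^0\|_V.
\]
Hence $\sum_i(\ell_i(\theta^i)-\ell_i(\theta^0))\le12\sum_i\|z_i\|^2_{V^{-1}}\le12d$. Also, $\sum_i(\ell_i(\theta^0)-\ell_i(\theta^*))\le1/2$. By exchangeability, $(n+1)\E\mc L(\wh\theta_{m+1})\le12d+1/2$. So $\E\bar\xi_m\le Cd/2^m$.

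We next bound the tail. For fixed $\theta$ in the ball, the variable $\ell_s(\theta)-\ell_s(\theta^*)$ is bounded by $2$. Its second moment is at most $\E[(z_s^\top(\theta-\theta^*))^2]\le12\mc L(\theta)$, because $\nabla\mc L(\theta^*)=0$. By Bernstein's inequality, its sum over $I_m$ is at most $n\mc L(\theta)/2$ with probability at most $e^{-cn\mc L(\theta)}$.

Take a $(1/n)$-net of the ball with at most $(3n)^d$ points. If $\mc L(\wh\theta_{m+1})\ge2n^{-3/4}$, then the nearest net point has $\mc L\ge n^{-3/4}$, and its sum is at most $3/2$. For large $n$, this has probability at most $(3n)^de^{-cn^{1/4}}$. So $\bar\xi_m\le C2^{-3m/4}$, except with negligible probability.

\para{Parts (ii) and (iii)}
Every $j$ satisfies $1/P_m(j)\le N+\omega_m(\wh\mu^m-\wh\mu_j^m)$. By the AM--GM inequality and \eqref{eq:gaps},
\[
|\wh\mu_j^{m+1}-\mu_j|\le\sqrt{\frac{\xi_m}{P_m(j)}}\le2\omega_m\xi_m+\frac1{8\omega_mP_m(j)}\le2\omega_m\xi_m+\frac{\alpha_m}8+\frac3{16}\Delta_j+\frac{e_m}4 .
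\]
Therefore
\begin{equation}\label{eq:rec}
\bar e_{m+1}\le2\omega_m\bar\xi_m+\alpha_m/8+\bar e_m/4 .
\end{equation}
We have $\omega_m\E\bar\xi_m\le C\alpha_m$ and $\alpha_m=\sqrt2\,\alpha_{m+1}$. For $m\le2$ we have $\bar e_m\le1\le2\alpha_m$. Part (ii) follows by induction, since $\sqrt2/4<1$.

For (iii), iterate \eqref{eq:rec} from epoch $\lceil m/2\rceil$, where $\bar e\le1$, and use the tail bound. This gives $\bar e_m=O(2^{-m/8})$, except with negligible probability. By Hoeffding's inequality and (i), $H_{m-1}-\wh\lambda_{m-1}$ is within $C\bar e_{m-1}+o(1)$ of $\bar\mu-\lambda=\eps$, again except with negligible probability. This gives the bounds on $\wh\eps_m$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

The conditional mean of $\sigma_s$ is $\lambda\int\nu_m^{-1}d\mc D$. In an accurate epoch, Lemma~\ref{lem:est}(i) shows that this is $\lambda/\bar\mu+o(1)$. Since $\lambda/\bar\mu=1-\eps/\bar\mu\le1-4\eps/3$, it is at most $1-\eps$ for large $s$.

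Each size is dominated by a geometric variable with mean $4$. For $\vartheta\le1/10$, the left-hand side of \eqref{eq:mgf} is therefore at most $1-\vartheta\eps+C'\vartheta^2$, with $C'$ absolute. This proves \eqref{eq:mgf} when $c_1$ is small. In any round, accurate or not, the left-hand side of \eqref{eq:mgf} is at most an absolute constant.

Suppose that $\mc E$ fails at some $s\in[t/2,t]$. Let $k<s-w$ be the last zero of $\overline W$ before $s$. Then $\overline W(s-1)\ge1$, which means that $\sum_{i=k}^{s-2}(\sigma_i-1)\ge0$. Except with negligible probability, all epochs that meet $[\sqrt t,t]$ are accurate. On that event, the Chernoff bound gives this inequality probability at most $e^{-\vartheta\eps w/2}$ if $k\ge\sqrt t$, and at most $e^{O(\sqrt t)-\vartheta\eps t/4}$ if $k<\sqrt t$. A union bound over $k$ and $s$ shows that $\P(\mc E^c)$ is negligible.

If line~\ref{line:catchup} is used in a round $s\in[t/2,t]$ of epoch $m$, then some query has been waiting for at least $2^{m-2}\ge t/16>w$ rounds. This is impossible on $\mc E$. \qed

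\subsection{Proof of Lemma~\ref{lem:gain}}

We may assume that $a>0$. Let $\mc G$ and $\mc A$ be as in Appendix~\ref{ssec:ub}. We condition on $\mc G$ and work on $\mc A$. Let $m_t$ be the epoch of $t$, and let
\[
w':=\Big\lfloor\frac{\lmin\,(m_t-1)}{64000\,\eps^2}\Big\rfloor .
\]
Fix $s\in[t-w',t-1]$. Let $m$ be its epoch, and write $n=n_m$ and $M=M_m$. Since the epoch is accurate,
\[
40w'\le n\le\frac{\lmin\,m}{100\,\eps^2}+1.
\]
In particular, all $M$ blocks of round $s$ lie in $[t-w,t]$.

Let $\mc B_s$ be the event that $s$ is a burst round and is the only round $i\in[t-w',t-1]$ with $E(i)=1$. These events are disjoint. Since $w'Mb_m\to0$, we have $\P(\mc B_s\mid\mc G)\ge b_m/2\ge b_{m_t}/2$. In the next three steps we also condition on $\mc B_s$.

\para{The last block has many arrivals}
Let $k:=\lceil(\lambda+5\eps/4)n\rceil$. Then $k\le n$, because $\lambda+5\eps/4=\bar\mu+\eps/4<1$. For large $t$ we have $k/n-\lambda\le\sqrt2\,\eps$. By Lemma~\ref{lem:info}(iv), a given block has at least $k$ arrivals with unconditional probability
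\[
p\ge\frac{\exp(-8n\eps^2/\lmin)}{n+1}\ge e^{-0.08m-o(m)}.
\]
Given $\mc B_s$, the count in the last block is distributed as the maximum of $M\ge e^{0.17m}$ independent counts. It is therefore at least $k$ with probability $1-(1-p)^M=1-o(1)$.

\para{The workload stays positive}
Given the arrival indicators, the sizes of the arriving queries are independent. They have bounded variance and mean at least $1/\bar\mu$. Also, $(\lambda+5\eps/4)/\bar\mu\ge1+\eps/3$. By Chebyshev's inequality, the sum of $\sigma_i-1$ over the last block is at least $\eps n/4$ with probability $1-o(1)$.

The packages from round $s-1$ on are independent of $\mc B_s$. For these rounds, $\sigma_i-1$ has mean at least $\lambda/\bar\mu-1\ge-4\eps$. At most $n/40+1$ of them precede $t$. By Kolmogorov's inequality, all their partial sums are at least $-\eps n/8$ with probability $1-o(1)$. So, with probability $1-o(1)$,
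\begin{equation}\label{eq:positive}
\overline W(i)\ge\eps n/8\ge2\qquad\text{for all }i\in[s-1,t].
\end{equation}

\para{The second answer removes work}
Now condition further on all the coins $E(\cdot)$, all the tie-breaks, and the history observed before round $s-1$. These determine $\mc G$ and $\mc B_s$. The unused uniform pairs and $A(s-1)$ remain independent of them.

Suppose that $Q(s-1)\ge1$, and let $x$ be the query served in round $s-1$. By \eqref{eq:ranges} and $\lambda<3/4$, the following three things all happen with probability at least $\frac17\cdot\frac14\cdot\frac1{70}$:
\begin{itemize}
\item the query $x$ is rejected in round $s-1$;
\item no query arrives in round $s-1$;
\item the next uniform pair of $x$ gives an LLM $j$ and a value $U\in(\mu_j(x),\mu_j(x)+\frac1{70}]$.
\end{itemize}
On $\mc E$, the query $x$ is then served again in round $s$. It is shown a second answer and departs, although its remaining size is at least $2$. So $G(s+1)\ge1$.

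If instead $Q(s-1)=0$, then \eqref{eq:positive} gives $G(s-1)=\overline W(s-1)\ge2$.

The process $G$ decreases only in a round with $W=0$. In such a round it decreases by at most one, starting from the value $\overline W$. So under \eqref{eq:positive}, once $G$ is at least $1$, it stays at least $1$ through round $t$.

\para{Conclusion}
Each $\mc B_s$ contains an event of conditional probability at least $c$ on which $\mc E$ implies $G(t)\ge1$. Since the events $\mc B_s$ are disjoint,
\[
\E[G(t)\mathbf 1_{\mc E}]\ge c\,w'\,b_{m_t}\P(\mc A)-\P(\mc E^c)\ge c\,a\,\eps^{-2}\sqrt{Nd/t}
\]
for large $t$. \qed

\section{Deferred proofs for Appendix~\ref{ssec:iub}}

\subsection{Proof of Lemma~\ref{lem:leader}}

The successive outcomes of the rounds in which $j$ is shown alone are i.i.d.\ $\Bern(\mu_j)$. We claim that the following two statements hold, except with negligible probability.
\begin{itemize}
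\item[(a)] In plan $k\in\{m-2,m\}$, the estimate $\wh\lambda$ and the estimates $\wh\mu_j$ of all known LLMs have error at most $k^{-3/2}$.
\item[(b)] The leader of plan $m-2$, and every LLM that it does not clear, is known in plan $m$.
\end{itemize}
For (a), Hoeffding's inequality and a union bound over $n_j\ge k^5$ give failure probability $O(2^ke^{-2k^2})$.

For (b), epoch $m-2$ has at least $\lambda2^{m-3}$ nonempty rounds, except with negligible probability. In each of them, such an LLM is shown alone with probability at least $(m-2)^6/2^{m-1}$. These probabilities sum to at least $\lambda(m-2)^6/4$, and Lemma~\ref{lem:chernoff} applies.

Assume (a) and (b), with $m$ large. By (a), the leader of plan $m$ has the largest true rate among the known LLMs. If plan $m-2$ is safe, then its leader has rate above $\lambda$ by (a), and is known in plan $m$ by (b). If plan $m-2$ is not safe, then it clears no LLM, so LLM 1 is known in plan $m$. In both cases $\mu_J>\lambda$.

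Now suppose that plan $m$ is not regular. Then $J\ne1$, so LLM 1 is not known in plan $m$. By (b), plan $m-2$ cleared it. The leader $J^-\ne1$ of that plan was known, so its estimates satisfy $\wh\mu_1<\wh\mu_{J^-}<\mu_1$. Hence, in plan $m-2$,
\[
n_1<m^5,\qquad\wh\mu_1<\mu_1,\qquad n_1\kl(\wh\mu_1,\mu_1)\ge(1+\eta)\log(2^{m-2}).
\]
By the Chernoff bound and a union bound over $n_1$, this has probability at most $m^52^{-(1+\eta)(m-2)}$. \qed

\subsection{Proof of Lemma~\ref{lem:close}}

Let $\mu_-$ be the smallest $\mu_j$ that exceeds $\lambda$. Let $\overline Q$ be a queue that starts in round $\lceil\sqrt t\rceil$ with $\lceil\sqrt t\rceil$ queries and receives the same arrivals as $Q$. When it is nonempty in round $s$ of epoch $m$, it has a departure exactly if $U_s\le\mu_-$ and $U'_s>Nm^6/s$.

These events are independent over $s$. For large $t$, each has probability at least $(\lambda+\mu_-)/2$. Apply Hoeffding's inequality, with a union bound over the start of the busy period. It shows that $\overline Q$ is empty at some round $k\in[t-w_t,t]$, except with negligible probability.

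By Lemma~\ref{lem:leader}, all leaders during $[\sqrt t,t]$ have rate at least $\mu_-$, except with negligible probability. In that case $\overline Q$ dominates both $Q$ and $Q_t^\circ$. So $Q(k)=Q_t^\circ(k)=0$, and in particular $Q(t)\le w_t$.

Suppose in addition that $Q(t)\ne Q^\circ_t(t)$. Then there is a first round $s\in[k,t]$ in which the learner shows an assortment other than $\{1\}$. In this round $Q(s)=Q_t^\circ(s)$. Under a regular plan, either $U_s'\le Nm^6/s$, or $Q_t^\circ(s)=L$ and a draw of probability $p_s$ succeeds. By independence and \eqref{eq:regular}, these events have probability $O(t^{-1}\log^6t)$ for each $s$. We sum over the $w_t+1$ possible rounds, and bound the probability of an irregular plan by Lemma~\ref{lem:leader}. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

Let $T:=2^{m-1}$ and $k_j:=\kl(\mu_j,\mu_1)$, and fix a small $\kappa>0$. In this proof, an event is \emph{likely} if it has probability $1-O(T^{-c})$ for some $c>0$. We first show that
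\begin{equation}\label{eq:visits}
\sum_{T^\kappa\le s<T}\frac{\ind{Q(s)=1}}s\ge(1-2\kappa)\,\pi_1\log T
\end{equation}
is likely. By Lemma~\ref{lem:close}, replacing $Q(s)$ by $Q_s^\circ(s)$ changes the sum by $O(T^{-\kappa}\log^8T)$ in expected absolute value. The new sum has mean $(1-\kappa)\pi_1\log T+O(1)$. Two of its terms are independent when they are more than $2w_T$ rounds apart, so its variance is $O(T^{-\kappa}\log^2T)$. Markov's and Chebyshev's inequalities now give \eqref{eq:visits}.

When $Q(s)=1$, every LLM is shown alone with probability at least $1/s$. By \eqref{eq:visits} and Lemma~\ref{lem:chernoff}, it is likely that $n_j\ge\frac14\pi_1\log T$ for all $j$ in plan $m$. Apply Hoeffding's inequality and sum over these values of $n_j$. For any fixed tolerance, it is likely that all $\wh\mu_j$ in plan $m$ are within that tolerance of $\mu_j$.

We now apply this conclusion and Lemma~\ref{lem:leader} to each of the $O(\log T)$ plans used during $[T^\kappa,T)$. It is likely that, in all rounds $s$ of this interval with $Q(s)=1$, each $j\ge2$ is shown alone with probability at least
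\[
\frac{(1-\kappa)(1+2\eta)}{\pi_1k_j\,s}.
\]
This holds whether or not $j$ is cleared. It is also likely that plan $m$ is regular and has $\wh\mu_j<\wh\mu_1$ and $\kl(\wh\mu_j,\wh\mu_1)\ge(1-\kappa)k_j$. By \eqref{eq:visits} and Lemma~\ref{lem:chernoff} again, it is likely that
\[
n_j\kl(\wh\mu_j,\wh\mu_1)\ge(1-\kappa)^3(1-2\kappa)(1+2\eta)\log T.
\]
For small $\kappa$ and large $m$, the right-hand side exceeds $(1+\eta)\log(2^m)$. So every $j\ge2$ is cleared. \qed

\section{Auxiliary lemmas}

The facts in this section are standard.

\begin{lemma}\label{lem:walk}
Consider a flat instance and the walk $Y$ of Appendix~\ref{ssec:effect}.
\begin{itemize}
\item[(i)] $\E_q\tau=q/\eps$ and $\P_q(\tau>k)\le e^{\eps q-\eps^2k/2}$.
\item[(ii)] From any starting point, the expected number of times $k\ge0$ at which $Y_k$ equals a given level is at most $1/\eps$.
\item[(iii)] $\P(Z^*(t)\ge z)$ increases to $r^z$. The law of $Q^*(t+1)$ converges to \eqref{eq:pi}, with $\mu$ in place of $\mu_1$. Both laws are within total variation distance $\sum_{k\ge t}e^{-\eps^2k/2}$ of their limits. Also, $\E Q^*(t)\le\lambda(1-\lambda)/\eps$.
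\end{itemize}
\end{lemma}

\begin{proof}
The steps lie in $\{-1,0,1\}$ and have mean $-\eps$. Wald's identity gives $\E_q\tau$. Hoeffding's lemma gives $\P_q(Y_k\ge0)\le e^{\eps q-\eps^2k/2}$, which proves (i).

The process $r^{-Y_k}$ is a martingale, so the walk ever rises by $z$ with probability $r^z$. At each visit to a level, it therefore leaves that level for good with probability $\mu(1-\lambda)(1-r)=\eps$. This proves (ii).

By Lindley's recursion, $Z^*(t)$ has the law of $\max_{0\le k<t}Y_k$ under $\P_0$. This differs from the maximum over all $k$ only if $Y_k>0$ for some $k\ge t$. Part (iii) follows, using $Q^*(t+1)=Z^*(t)+A(t)$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $X_s\in\{0,1\}$ be a finite adapted sequence with conditional means $p_s$. For $y>0$ and $\kappa\in(0,1)$,
\[
\P\Big(\sum_sX_s\le(1-\kappa)y,\ \sum_sp_s\ge y\Big)\le e^{-\kappa^2y/2}.
\]
\end{lemma}

\begin{proof}
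Apply Markov's inequality to the supermartingale $\exp(-\kappa\sum_sX_s+(1-e^{-\kappa})\sum_sp_s)$, and use $1-e^{-\kappa}\ge\kappa-\kappa^2/2$.
\end{proof}

\begin{lemma}\label{lem:info}
Let $P$ and $P'$ be probability distributions on the same space.
\begin{itemize}
\item[(i)] If $dP'/dP$ is proportional to $e^v$, where $v$ takes values in an interval of length $b$, then $\KL(P\|P')\le b^2/8$. For two MNL choice laws, $v$ is the change in the logits, with $v=0$ at the outside option.
\item[(ii)] Every random variable $X$ satisfies $|\E_PX-\E_{P'}X|\le\sqrt{2(\E_PX^2+\E_{P'}X^2)\,\KL(P\|P')}$.
\item[(iii)] Every event $F$ satisfies $P(F)+P'(F^c)\ge\frac12e^{-\KL(P\|P')}$.
\item[(iv)] For $0\le k\le n$, we have $\P(\mathrm{Bin}(n,\lambda)=k)\ge\frac1{n+1}\exp\big(-n(k/n-\lambda)^2/(\lambda(1-\lambda))\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), write $\KL(P\|P')=\log\E_Pe^{v}-\E_Pv$ and apply Hoeffding's lemma.

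For (ii), factor the difference of the densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. Then use the Cauchy--Schwarz inequality and $\int(\sqrt p-\sqrt{p'})^2\le\KL(P\|P')$.

Part (iii) is the Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore2020}. Part (iv) follows from the lower bound $e^{-n\kl(k/n,\lambda)}/(n+1)$ \citep[Theorem 11.1.4]{cover2006} and the inequality $\kl(p,\lambda)\le(p-\lambda)^2/(\lambda(1-\lambda))$.
\end{proof}

\end{document}
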